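# The Value of Sequential Subsampling in Linear Regression under Measurement Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistician may observe $k\ge 2p$ responses with Gaussian noise at rows of a fixed $n\times p$ design matrix, repetitions allowed. We determine, up to logarithmic factors, how much the minimax mean squared error can fall when the rows are chosen sequentially rather than in advance. Over all design matrices and all symmetric convex parameter sets, the largest gain is of order $p^{1/5}$, and an $\ell_1$ ball attains it. For $\ell_q$ balls with $1\le q<2$, the largest gain over all design matrices is of order $p^{(2-q)/(4+q)}$. If the design chosen in advance receives $L\le\sqrt p$ times the budget, the same statements hold with $p/L^2$ in place of $p$. The upper bounds concern minimax risks, and we make no claim about running time.

## 1. Introduction

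Suppose that responses follow the linear model

$$\boldsymbol y=\mathbf X\beta+\boldsymbol\varepsilon, \tag{1}$$

in which $\mathbf X\in\mathbb R^{n\times p}$ is known and has full column rank, the errors are independent $\mathcal N(0,\sigma^2)$ variables, and $\beta$ belongs to a known set $\Theta$. Responses are costly, and only $k$ of them can be obtained.

For $\Theta=\mathbb R^p$, Wang & Singh (2016) showed that, for large enough $k$, a convex relaxation of A-optimal design determines the minimax risk of subsampling. Later work reduced the required budget to order $p$ (Wang et al., 2017; Allen-Zhu et al., 2021; Nikolov et al., 2022; Lau et al., 2024). All these methods select the rows before seeing any response. On $\mathbb R^p$ this loses nothing, because Gaussian priors are asymptotically least favorable and their posterior covariance depends only on the selected rows. Under a constraint such as an $\ell_1$ bound, that argument fails. The question is then how far the best design chosen in advance can be from the best use of the budget.

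Earlier work treats particular measurement ensembles or noiseless data. For sparse vectors, sequential sensing gains at most a logarithmic factor when all unit vectors can be measured (Arias-Castro et al., 2013). Davenport et al. (2016) study finite pools of measurements, prove lower bounds for Fourier and restricted isometry ensembles, and give evidence of larger gains for others. Polynomial separations are known for block-structured problems (Acharya et al., 2021; Heinrich, 2024; Maiti et al., 2026) and for bandit phase retrieval (Lattimore & Hao, 2021). For exact evaluations of arbitrary linear functionals, Kunsch et al. (2024) and Krieg et al. (2024) determine the largest gain in convergence rate on symmetric convex sets. These results do not determine the largest gain in model (1).

This paper shows that, on symmetric convex sets and for $k\ge2p$, the largest gain in mean squared error is $p^{1/5}$ up to logarithmic factors. We also find the exponent for every $\ell_q$ ball with $1\le q<2$, and the trade-off against extra measurements. The main work is the upper bound, which holds for every design matrix. We show that the existence of an accurate sequential algorithm forces every prior on $\Theta$ with little signal energy to be compressible. We then convert this compressibility into sampling weights.

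## 2. A sequential minimax framework

Dividing $\mathbf X$ by $\sigma$, we take $\sigma=1$. The rows of $\mathbf X$ are $x_1,\dots,x_n$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 2.1** (Subsampling algorithms)**.** *A sequential algorithm with budget $k$ knows $\mathbf X$ and $\Theta$. At each time $t\le k$ it selects an index $i_t$, using a random seed and the earlier responses, and observes $y_t=\langle x_{i_t},\beta\rangle+\varepsilon_t$ with fresh standard Gaussian noise. Indices may repeat. It then outputs $\hat\beta$. The algorithm is one-shot if its indices do not depend on the responses.*

One-shot algorithms are those of Wang & Singh (2016). We compare

$$R(k)=\inf_{\text{one-shot}}\ \sup_{\beta\in\Theta}\mathbb E\|\hat\beta-\beta\|^2,\qquad R_{\rm seq}(k)=\inf_{\text{sequential}}\ \sup_{\beta\in\Theta}\mathbb E\|\hat\beta-\beta\|^2. \tag{2}$$

**Definition 2.2** (Parameter sets)**.** *A nonempty set $\Theta$ has class $1$ if it is closed and convex and $\Theta=-\Theta$. For $1<q<2$, it has class $q$ if $\Theta=\{\beta:\|B\beta\|_q\le1\}$ for an invertible matrix $B$.*

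**Notation** The gauge of $\Theta$ is $\|\cdot\|_\Theta$, and $\|\beta\|_M^2=\beta^\top M\beta$. For a probability vector $\pi$, put $M(\pi)=k\sum_i\pi_ix_ix_i^\top$. A *prior* is a bounded random vector with values in $\Theta$. For a random vector $v$, write

$$\Sigma_v=\mathbb E\,vv^\top,\qquad T(v)=\max_\pi\mathbb E\|v\|^2_{M(\pi)}=k\max_i x_i^\top\Sigma_vx_i.$$

With $Z$ an independent standard Gaussian vector, $I_v(s)$ is the mutual information between $v$ and $\sqrt s\,v+Z$. The Bayes squared error in this channel is $\operatorname{mmse}_v(s)$. The symbol $\lesssim$ hides constants that depend only on $q$.

## 3. Near-optimal comparison of the two risks

**Hidden priors** For $M\succ0$, call a prior $v$ *$M$-hidden* if

$$\mathbb E e^{\langle\theta,v\rangle}\le e^{\theta^\top M^{-1}\theta/2}\qquad\text{for all }\theta\in\mathbb R^p.$$

Such a prior has $\Sigma_v\preceq M^{-1}$, and hence $\mathbb E\|v\|_M^2\le p$. When $\Theta=\mathbb R^p$, the largest value of $\mathbb E\|v\|^2$ is the A-optimality criterion $\operatorname{tr}M^{-1}$. In general, hidden priors bound the one-shot risk.

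**Lemma 3.1.** *Let $\Theta$ have class $1$, let $k\ge2p$, and let $L$ be a positive integer. If $M=L\,M(\pi)\succ0$, then*

$$R(Lk)\le24\sup\{\mathbb E\|v\|^2: v\text{ is }M\text{-hidden}\}.$$

**A convex program** Let $J=\lceil\log_2p\rceil+3$. For $s>0$, consider

$$\min_\pi\ \sup_{\text{priors }v}\Big\{I_v(s)-\frac{L}{8J}\,\mathbb E\|v\|^2_{M(\pi)}\Big\}. \tag{3}$$

This program seeks weights under which every prior that is hard to compress produces a strong signal.

**The subsampling strategy** Run a good sequential algorithm on pure noise, and let $\pi^0$ be the expected frequencies of the rows it selects. Average $\pi^0$, the uniform weights, and the solutions of (3) for $O(\log p)$ values of $s$ specified in Section 4.5. Round the average to $Lk$ rows and use a minimax estimator for those rows.

**Theorem 3.2.** *Fix $1\le q<2$ and put $\alpha=(2-q)/(4+q)$. Let $k\ge2p$ and $1\le L\le\sqrt p$ be integers.*

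*(i) For every $\mathbf X$ with full column rank and every $\Theta\subseteq\mathbb R^p$ of class $q$,*

$$R(Lk)\le C_q\Big(\frac p{L^2}\Big)^{\alpha}\log^6(2p)\;R_{\rm seq}(k).$$

*(ii) There are a matrix $\mathbf X$ with full column rank and a standard $\ell_q$ ball $\Theta\subset\mathbb R^p$ such that*

$$R(Lk)\ge c\Big(\frac p{L^2}\Big)^{\alpha}R_{\rm seq}(k)>0.$$

*Here $C_q$ depends only on $q$, and $c>0$ is absolute.*

The case $q=L=1$ gives the exponent $1/5$ for symmetric convex sets. Each class is invariant under invertible linear maps, so (i) also holds for the prediction loss $\|\mathbf X(\hat\beta-\beta)\|^2$.

The following informal count explains the exponent $1/5$. Take $m$ blocks of dimension $d$ whose norms sum to at most one. In suitable units, a one-shot design needs of order $md$ measurements to do better than constant error. A sequential design reaches squared error $1/r$ by spending $mr^2$ measurements to find the $r$ important blocks and $dr^3$ to estimate them. These three costs agree when $m=r^3$ and $d=r^2$, that is, in dimension $r^5$.

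## 4. Proof of the upper bound

Fix a sequential algorithm with budget $k$ and risk at most $\delta^2>0$ on $\Theta$. Let $Y$ be its transcript, including the seed. The law $P_\beta$ of $Y$ is defined for every $\beta\in\mathbb R^p$, and

$$\mathrm{KL}(P_\beta\|P_{\beta'})=\tfrac12\,\mathbb E_\beta\sum_t\langle x_{i_t},\beta-\beta'\rangle^2. \tag{4}$$

For an integer $r\ge1$, put

$$h=r^{-1/q},\qquad \rho_r=r^{2/q-1}=\frac1{rh^2}.$$

We use three standard facts.

**(F1)** If $\mathbb Ee^{\langle\theta,V\rangle}\le e^{\|\theta\|^2/2}$ for all $\theta$, then $\mathbb E\|\mathbb E[V|W]\|^2\le2I(V;W)$. This is the Donsker–Varadhan inequality applied conditionally on $W$, with $\theta=\mathbb E[V|W]$ (compare Russo & Zou, 2016).

**(F2)** The information $I_v(s)$ is concave in the law of $v$, and $I_v(s)=\frac12\int_0^s\operatorname{mmse}_v(t)\,dt\ge\frac s2\operatorname{mmse}_v(s)$ (Guo et al., 2005).

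**(F3)** For $z_1,\dots,z_r\in\Theta$ and independent uniform signs $\epsilon_j$, we have $\mathbb E\|\sum_j\epsilon_jz_j\|_\Theta\le r^{1/q}$. For $q=1$ this is the triangle inequality. For $q>1$, apply $\mathbb E|\sum_j\epsilon_jc_j|^q\le\sum_j|c_j|^q$ to each coordinate of $B\sum_j\epsilon_jz_j$.

### 4.1. Proof of Lemma 3.1

We use the rounding theorem of Lau et al. (2024, Theorem 1.1), applied to whitened rows. It gives, for $k'\ge p$, a multiset $S$ of $k'$ rows with

$$M_S:=\sum_{i\in S}x_ix_i^\top\succeq\Big(1-\sqrt{(p-1)/k'}\Big)^2\,k'\sum_i\pi_ix_ix_i^\top.$$

For $k'=Lk\ge2p$, this yields $M_S\succeq M/12$. The responses reduce to the sufficient statistic $y=\beta+M_S^{-1/2}Z$. By the statistical minimax theorem (Le Cam, 1986, Chapter 2), the minimax risk in this experiment is the supremum of the Bayes risks of finitely supported priors.

Given such a prior, draw $\beta'$ from the posterior, conditionally independently of $\beta$. Then $Z'=M_S^{1/2}(y-\beta')$ is standard Gaussian, and

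$$v=\tfrac12(\beta-\beta')=\tfrac12M_S^{-1/2}(Z'-Z)\in\Theta.$$

The Bayes risk is $2\mathbb E\|v\|^2$. By convexity of the exponential, $v$ is $M_S$-hidden. Hence $v/\sqrt{12}$ is $M$-hidden. $\square$

### 4.2. Three limits on sequential algorithms

**Lemma 4.1.** *Every $\beta\in\Theta$ satisfies $\|\beta\|^2\le8\delta^2(1+\|\beta\|^2_{M(\pi^0)})$.*

*Proof.* Suppose that $\|\beta\|_{M(\pi^0)}\le1$. By (4) and Pinsker's inequality, $\mathrm{TV}(P_0,P_\beta)\le1/2$. Since $\|\hat\beta\|^2+\|\hat\beta-\beta\|^2\ge\|\beta\|^2/2$, we get $2\delta^2\ge\|\beta\|^2/4$. For any other $\beta\in\Theta$, apply this to $\beta/\|\beta\|_{M(\pi^0)}$. $\square$

The next proof compares information with the movement of the posterior mean. This idea is familiar from stochastic localization (Eldan, 2013) and from information ratios (Russo & Van Roy, 2016).

**Lemma 4.2.** *For every prior $\beta$, we have $I(\beta;Y)\le\frac12\sqrt{p\,T(\beta)}$.*

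*Proof.* By Kiefer & Wolfowitz (1960), some $M_*=M(\pi)$ satisfies $x_i^\top M_*^{-1}x_i\le p/k$ for all $i$. Let $\mathcal F_t$ be generated by the seed and the first $t$ responses. Put

$$\Delta_t=\mathbb E[\beta|\mathcal F_t]-\mathbb E[\beta|\mathcal F_{t-1}],\qquad \lambda_t=\operatorname{Var}(\langle x_{i_t},\beta\rangle\mid\mathcal F_{t-1}).$$

The conditional mean explains at least as much variance as the best linear predictor. Therefore

$$\log^2(1+\lambda_t)\le\frac{\lambda_t^2}{1+\lambda_t}\le\mathbb E[\langle x_{i_t},\Delta_t\rangle^2|\mathcal F_{t-1}]\le\frac pk\,\mathbb E[\|\Delta_t\|_{M_*}^2|\mathcal F_{t-1}].$$

The increments are orthogonal, so $\sum_t\mathbb E\|\Delta_t\|^2_{M_*}\le T(\beta)$. The chain rule and the Gaussian capacity bound give $I(\beta;Y)\le\frac12\sum_t\mathbb E\log(1+\lambda_t)$. Cauchy–Schwarz completes the proof. $\square$

**Lemma 4.3.** *For every prior $v$ and integer $r\ge1$,*

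$$\operatorname{tr}\Sigma_v\lesssim\delta^2\big(\rho_r+T(v)/r\big)+r\|\Sigma_v\|_{\rm op}.$$

*Proof.* Put $a=65\delta\sqrt{\rho_r}$ and $m=\mathbb E[\|v\|^2\mathbf 1\{\|v\|>a\}]$, so that $\operatorname{tr}\Sigma_v\le a^2+m$. Since $a^2h^2=65^2\delta^2/r$, it suffices to rule out

$$m>\max\{r\|\Sigma_v\|_{\rm op},\ a^2h^2T(v)\}.$$

Assume this inequality. Reweight the law of $v$ by $\|v\|^2\mathbf 1\{\|v\|>a\}/m$, and under the new law let $z=\pm av/\|v\|$ with an independent uniform sign. Then $z\in\Theta$, $\|z\|=a$ and $\Sigma_z\preceq a^2\Sigma_v/m$. Consequently,

$$\|\Sigma_z\|_{\rm op}\le a^2/r,\qquad h^2T(z)\le1.$$

Take independent copies $z_1,\dots,z_r$, and set $\beta=\frac h8\sum_jz_j$ and $\beta^{(j)}=\beta-\frac h8z_j$. By (F3), each of these lies outside $\Theta$ with probability at most $1/8$. The rows selected under $\beta^{(j)}$ are independent of $z_j$. Thus (4) and Pinsker's inequality give $\mathbb E\,\mathrm{TV}(P_{\beta^{(j)}},P_\beta)\le1/16$.

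Let $e=(\hat\beta-\beta)\mathbf 1\{\beta\in\Theta\}$ in a run with parameter $\beta$, and define $e^{(j)}$ likewise for $\beta^{(j)}$. The two parameters differ by $ha^2/8$ in their inner product with $z_j$. A two-point bound, conditional on $z_1,\dots,z_r$ and then averaged, gives

$$\mathbb E|\langle e,z_j\rangle|+\mathbb E|\langle e^{(j)},z_j\rangle|\ge\Big(\frac34-\frac1{16}\Big)\frac{ha^2}8\ge\frac{ha^2}{16}. \tag{5}$$

By independence, $\mathbb E|\langle e^{(j)},z_j\rangle|\le\delta a/\sqrt r$. Also, $\mathbb E[\|e\|\mid z_1,\dots,z_r]\le\delta$. Symmetrization and contraction (Ledoux & Talagrand, 1991) therefore give

$$\sum_j\mathbb E|\langle e,z_j\rangle|\le\delta\,\mathbb E\sup_{\|\theta\|\le1}\sum_j|\langle\theta,z_j\rangle|\le\delta\Big(r\|\Sigma_z\|_{\rm op}^{1/2}+2\,\mathbb E\Big\|\sum_j\epsilon_jz_j\Big\|\Big)\le3\delta a\sqrt r.$$

Summing (5) over $j$ yields $rha^2/16\le4\delta a\sqrt r$. This says $a\le64\delta\sqrt{\rho_r}$, a contradiction. $\square$

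### 4.3. Correlation with a Gaussian vector

The next lemma is the main step. Its proof uses Pisier's signed-measure method for isolating the linear part of a function, which underlies his logarithmic bound on K-convexity constants (see Pisier, 1989). We combine it with empirical averaging in the manner of Maurey, and keep track of mutual information.

**Lemma 4.4.** *Let a prior $u$ and a standard Gaussian vector $Z$ have any joint law with $I(u;Z)\le I<\infty$ and $T(u)\le T$. Let $r$ be a power of two, and put $\rho=\rho_r$ and $\Lambda=\log(2pr)$. Then*

$$\mathbb E\langle u,Z\rangle\lesssim\Lambda^2\delta\sqrt{\rho I}+\delta\sqrt T+\Lambda\left(\frac{1+\sqrt{pT/\rho}}{r}\,\operatorname{tr}\Sigma_u\right)^{1/2}.$$

*Proof.* Put $D=\mathbb E\,uZ^\top$ and $\xi=\mathbb E[Z|u]$. We must bound $\operatorname{tr}D$. The eigenvalues of $\Sigma_\xi$ lie in $[0,1]$, and $\operatorname{tr}\Sigma_\xi\le2I$ by (F1).

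Write $r=2^{j_*}$. For $0\le j<j_*$, let $\Pi_j$ be the spectral projection of $\Sigma_\xi$ for the interval $(2^{-j-1},2^{-j}]$. Let $\Pi_{j_*}$ be the projection for $[0,1/r]$. Set $D_j=D\Pi_j=\mathbb E\,u(\Pi_j\xi)^\top$, so that $D=\sum_jD_j$. Cauchy–Schwarz and the trace bound give

$$D_jD_j^\top\preceq2^{-j}\Sigma_u\quad(j\le j_*),\qquad \operatorname{rank}\Pi_j\le2^{j+2}I\quad(j<j_*). \tag{6}$$

*Step 1: a prior with nearly linear conditional mean.* Put $\eta=1/(100p^2)$, and let $\nu$ be the least integer with $4^\nu\ge pr^2/\eta$. Then $\nu\lesssim\Lambda$.

By Bernstein's inequality, $|\varphi'(0)|\le2\nu\max_{[-1/2,1/2]}|\varphi|$ for polynomials $\varphi$ of degree at most $\nu$. The Hahn–Banach and Riesz theorems then give a signed measure $\kappa$ on $[-1/2,1/2]$, with total variation $\ell\in[2,2\nu]$, such that

$$\int\omega^i\,d\kappa(\omega)=\mathbf 1\{i=1\}\qquad(0\le i\le\nu).$$

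Take independent standard Gaussian vectors $G,G'$ and an independent $\omega\sim|\kappa|/\ell$. Draw $\tilde u$ from the conditional law of $u$ given $Z=\omega G+\sqrt{1-\omega^2}\,G'$. Let $w$ be $\tilde u$ times the sign of $\kappa$ at $\omega$. Conditioning on $\omega$ and using data processing, we find

$$w\in\Theta,\qquad\Sigma_w=\Sigma_u,\qquad I(w;G)\le I.$$

Let $\sum_ig_i(z)$ be the expansion of $\mathbb E[u|Z=z]$ by Hermite degree, so that $g_1(z)=Dz$. Mehler's formula gives

$$\mathbb E[w|G]=\frac1\ell\sum_i\Big(\int\omega^i\,d\kappa\Big)g_i(G).$$

Every coefficient other than the linear one has absolute value at most $2^{-\nu}$. By orthogonality and Jensen's inequality, for each $j$,

$$\mathbb E[w|\Pi_jG]=D_jG/\ell+e_j,\qquad\Sigma_{e_j}\preceq4^{-\nu}\Sigma_u,\qquad\mathbb E\,e_jG^\top=0. \tag{7}$$

John's theorem gives a quadratic form $Q\ge0$ on the span of $\Theta$ with $Q\le\|\cdot\|_\Theta^2\le pQ$. Hence $\mathbb E\|e_j\|_\Theta^2\le p4^{-\nu}$, and

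$$\mathbb P(\|e_j\|_\Theta>1/r)\le\eta. \tag{8}$$

*Step 2: the Gaussian parts fit in $\Theta$.* We claim that, for a constant $C$ depending only on $q$,

$$\mathbb P\big(\|D_jG\|_\Theta>C\Lambda\,2^{-j(1-1/q)}\big)\le\eta\qquad(j\le j_*). \tag{9}$$

For $q=1$, this follows from (7), (8) and $\mathbb E[w|\Pi_jG]\in\Theta$.

For $q>1$, put $q'=q/(q-1)$. For a unit vector $\theta$, the variable $W=\langle\theta,\Pi_j\xi\rangle$ satisfies $\|W\|_{L^2}\le2^{-j/2}$. It is a conditional expectation of a Gaussian variable of variance at most one, so $\|W\|_{L^t}\le\sqrt t$ for $t\ge2$. Hölder's inequality between the exponents $2$ and $q'+j$ gives

$$\|W\|_{L^{q'}}\le2\sqrt{q'+j}\;2^{-j/q'}.$$

The standard deviation of $(BD_jG)_i$ is $\sup_\theta\mathbb E[(Bu)_iW]$. It is therefore at most $2\sqrt{q'+j}\,2^{-j/q'}\|(Bu)_i\|_{L^q}$. With probability at least $1-\eta$, every coordinate is within $\sqrt{2\log(2p/\eta)}$ standard deviations of zero. Since $\sum_i\|(Bu)_i\|_{L^q}^q\le1$, claim (9) follows.

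*Step 3: the terms $j<j_*$.* Run the algorithm with the Gaussian parameter $\beta=c_jD_jG$, where $c_j=2^{j(1-1/q)}/(C\Lambda)$. By (9) and Markov's inequality,

$$\mathbb P(\|\hat\beta-\beta\|^2>100\delta^2)\le0.02. \tag{10}$$

Given the transcript, $G$ is Gaussian with precision matrix

$$F=\mathrm{Id}+c_j^2D_j^\top\widetilde MD_j,\qquad\text{where }\widetilde M=\sum_tx_{i_t}x_{i_t}^\top.$$

Any Gaussian vector $V$, centered or not, satisfies $\mathbb E\|V\|^4\le3(\mathbb E\|V\|^2)^2$. By the Paley–Zygmund inequality, $\|V\|^2$ is at least half its mean with probability at least $1/12$. Apply this to $\hat\beta-\beta$ given the transcript. In view of (10), some transcript must satisfy

$$c_j^2\operatorname{tr}(D_jF^{-1}D_j^\top)\le200\delta^2.$$

For that transcript, Cauchy–Schwarz and (6) give

$$\begin{aligned}\operatorname{tr}D_j&\le\sqrt{\operatorname{tr}(D_jF^{-1}D_j^\top)\,\operatorname{tr}(\Pi_jF)}\\&\lesssim\frac\delta{c_j}\sqrt{2^jI+c_j^22^{-j}T}\ \lesssim\ \Lambda\delta\sqrt{2^{j(2/q-1)}I}+2^{-j/2}\delta\sqrt T.\end{aligned}$$

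Since $q<2$, summing the geometric series yields

$$\sum_{j<j_*}\operatorname{tr}D_j\lesssim\Lambda\delta\sqrt{\rho I}+\delta\sqrt T. \tag{11}$$

*Step 4: the term $j_*$.* Put $H=\Pi_{j_*}G$ and $f=\mathbb E[w|H]$. Given $H$, draw $w_1,\dots,w_r$ independently from the conditional law of $w$, and let $S=h\sum_iw_i$. Equations (6) and (7) give $\Sigma_f\preceq2\Sigma_u/r$. Consequently,

$$\Sigma_S\preceq\frac{3\Sigma_u}\rho,\qquad\mathbb E\langle S,H\rangle=\sqrt{\frac r\rho}\,\frac{\operatorname{tr}D_{j_*}}\ell,\qquad I(S;H)\le\sum_iI(w_i;H)\le rI. \tag{12}$$

The information bound uses conditional independence.

There is a number $\lambda$ with $1\le\lambda\lesssim\Lambda$ such that $\mathbb P(\|S\|_\Theta>\lambda)\le3\eta$. For $q=1$, we always have $S\in\Theta$. For $q>1$, write

$$S=r^{1-1/q}f+h\sum_i(w_i-f).$$

The first term is controlled by (8) and (9). Given $H$, symmetrization and (F3) bound the expected gauge of the second term by $2$. By the bounded differences inequality, that gauge exceeds $2+h\sqrt{2r\log(1/\eta)}$ with probability at most $\eta$. Since $h\sqrt r\le1$, the assertion follows.

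Let $S'=S\,\mathbf 1\{\|S\|_\Theta\le\lambda\}$. Run the algorithm with prior $\beta=S'/\lambda$, and put $\bar S=\mathbb E[S'|Y]$. Then $H\to S'\to Y$ is a Markov chain, and $\mathbb E\|S'-\bar S\|^2\le\lambda^2\delta^2$. Hölder's inequality, (F1) and Lemma 4.2 give

$$\begin{aligned}
\mathbb E\langle S-S',H\rangle&\le\sqrt{\operatorname{tr}\Sigma_S}\,\big(3\eta\,\mathbb E\|H\|^4\big)^{1/4}\le\sqrt{\operatorname{tr}\Sigma_S},\\
\mathbb E\langle S'-\bar S,H\rangle&=\mathbb E\langle S'-\bar S,\mathbb E[H|S']\rangle\le\lambda\delta\sqrt{2rI},\\
\mathbb E\langle\bar S,H\rangle&=\mathbb E\langle\bar S,\mathbb E[H|Y]\rangle\le\sqrt{2I(\beta;Y)\operatorname{tr}\Sigma_S}\le\sqrt{\operatorname{tr}\Sigma_S}\,(3pT/\rho)^{1/4}.
\end{aligned}$$

Adding these bounds and using (12), we obtain

$$\operatorname{tr}D_{j_*}\lesssim\Lambda^2\delta\sqrt{\rho I}+\Lambda\sqrt{\frac{\operatorname{tr}\Sigma_u}r}\,\big(1+(pT/\rho)^{1/4}\big).$$

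Together with (11), this proves the lemma. $\square$

### 4.4. Priors with little signal energy are compressible

**Proposition 4.5.** *Let $v$ be a prior with $T(v)\le T$, and let $s>0$. For every integer $r\ge1$,*

$$I_v(s)\lesssim s\delta^2(\rho_r+T/r)+r\log(1+T). \tag{13}$$

*If $r$ is a power of two and $\Lambda=\log(2pr)$, then also*

$$I_v(s)\lesssim\Lambda^4\rho_rs\delta^2+\delta\sqrt{sT}+\Lambda^2\log(1+T)\,\frac{1+\sqrt{pT/\rho_r}}r. \tag{14}$$

*Proof.* Fix $0<t\le s$ and put $y=\sqrt t\,v+Z$. Draw $v'$ from the posterior given $y$, conditionally independently of $v$, and set $u=(v'-v)/2\in\Theta$.

The matrix $2\Sigma_u$ is the error covariance of the posterior mean. Comparison with the estimators $0$ and $y/\sqrt t$ gives

$$2\operatorname{tr}\Sigma_u=\operatorname{mmse}_v(t),\qquad2\Sigma_u\preceq\Sigma_v,\qquad2\Sigma_u\preceq\mathrm{Id}/t.$$

The estimation error is orthogonal to $y$, so

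$$\mathbb E\langle u,Z\rangle=\tfrac12\,\mathbb E\langle\mathbb E[v|y]-v,\ y-\sqrt t\,v\rangle=\tfrac12\sqrt t\,\operatorname{mmse}_v(t).$$

Since $v$ and $Z$ are independent,

$$I(u;Z)\le I(v';Z\mid v)\le I(v';v,Z)=I(v';y)=I_v(t)\le I_v(s).$$

Apply Lemmas 4.3 and 4.4 to $u$. In the second case, absorb the factor $\sqrt{\operatorname{mmse}_v(t)}$ by the arithmetic–geometric mean inequality. The results are

$$\operatorname{mmse}_v(t)\lesssim\delta^2(\rho_r+T/r)+r/t$$

and

$$\operatorname{mmse}_v(t)\lesssim\frac{\Lambda^2\delta\sqrt{\rho_rI_v(s)}+\delta\sqrt T}{\sqrt t}+\frac{\Lambda^2\big(1+\sqrt{pT/\rho_r}\big)}{rt}.$$

Use these bounds in (F2) for $t\ge s/(1+T)$. For smaller $t$, use $\operatorname{mmse}_v(t)\le8\delta^2(1+T)$, which follows from Lemma 4.1. This gives (13) and, after absorbing $\sqrt{I_v(s)}$, also (14). $\square$

### 4.5. Proof of Theorem 3.2(i)

Let $r$ be the least power of two with $r^{1+4/q}\ge J^4p/L^2$, and put $\rho=\rho_r$. Then

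$$\rho^2r^3\ge J^4p/L^2,\qquad\rho\le2J(p/L^2)^\alpha,\qquad\log(2pr)\lesssim J. \tag{15}$$

Let $A\ge1$ be a constant to be fixed below, and set $\Gamma=A^4\rho J^4$. For $AJ^3\le\tau\le p$, define

$$s_\tau=\frac\tau{\Gamma\delta^2},\qquad T_\tau=\frac{J\tau}L.$$

**The value of the program** We first show that $T(v)\le T_\tau$ implies $I_v(s_\tau)\lesssim\tau/A$, with a constant independent of $A$. Note that $\log(1+T_\tau)\lesssim J$.

If $\tau\ge A^2L\rho rJ^3$, then (14) gives

$$I_v(s_\tau)\lesssim\frac\tau{A^4}+\frac\tau{A^2}+J^3+\sqrt{\frac{\tau J^7p}{L\rho r^2}}.$$

By (15), the last term is at most $\sqrt{\tau L\rho rJ^3}\le\tau/A$.

Otherwise, apply (13) with $r'=\lceil\tau/(A^2L\rho J^3)\rceil\le r$. Since $\rho_{r'}\le\rho$,

$$I_v(s_\tau)\lesssim\frac\tau{A^4}+\frac\tau{A^2}+r'J\lesssim\frac\tau A.$$

Fix $A$ so large that $I_v(s_\tau)\le\tau/8$ in both cases.

If $T(v)>T_\tau$, mix the law of $v$, with weight $T_\tau/T(v)$, with the point mass at zero. The preceding bound applies to the mixture. By concavity, every prior therefore satisfies

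$$I_v(s_\tau)\le\frac\tau8\Big(1+\frac{T(v)}{T_\tau}\Big)=\frac\tau8+\frac L{8J}\max_\pi\mathbb E\|v\|^2_{M(\pi)}.$$

The objective in (3) is concave in the law of $v$ and affine in $\pi$, which ranges over a compact simplex. The minimax theorem of Fan (1953) gives a single $\pi^\tau$ such that

$$I_v(s_\tau)\le\frac\tau8+\frac L{8J}\,\mathbb E\|v\|^2_{M(\pi^\tau)}\qquad\text{for every prior }v. \tag{16}$$

**Repeated compression** Put $\tau_j=2^{-j}p$. At most $J-2$ indices $j\ge0$ satisfy $\tau_j\ge AJ^3$. Let $\bar\pi$ be the average of $J$ vectors: the corresponding $\pi^{\tau_j}$, the vector $\pi^0$, and one or more copies of the uniform vector. Then $M=L\,M(\bar\pi)\succ0$.

Let $v_0$ be $M$-hidden, so that $\mathbb E\|v_0\|_M^2\le\tau_0$. As long as $\tau_j\ge AJ^3$, define

$$v_{j+1}=\mathbb E\big[v_j\mid\sqrt{s_{\tau_j}}\,v_j+Z_j\big],$$

where $Z_j$ is fresh standard Gaussian noise. Convexity of $\Theta$ and Jensen's inequality show that each $v_j$ is $M$-hidden.

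Suppose inductively that $\mathbb E\|v_j\|^2_M\le\tau_j$. Then (16) gives $I_{v_j}(s_{\tau_j})\le\tau_j/4$. Applying (F1) to $M^{1/2}v_j$, and then (F2), we obtain

$$\mathbb E\|v_{j+1}\|_M^2\le\tau_{j+1},\qquad\mathbb E\|v_j\|^2-\mathbb E\|v_{j+1}\|^2=\operatorname{mmse}_{v_j}(s_{\tau_j})\le\Gamma\delta^2/2.$$

At the first $j$ with $\tau_j<AJ^3$, Lemma 4.1 gives $\mathbb E\|v_j\|^2\le8\delta^2(1+AJ^4)$. Hence

$$\mathbb E\|v_0\|^2\le J\Gamma\delta^2+8\delta^2(1+AJ^4)\lesssim(p/L^2)^\alpha J^6\delta^2.$$

Apply Lemma 3.1 and let $\delta^2$ decrease to $R_{\rm seq}(k)$. $\square$

## 5. Designs that attain the bound

We now prove Theorem 3.2(ii). Locating blocks before estimating them is the mechanism behind the separations of Acharya et al. (2021), Heinrich (2024) and Maiti et al. (2026). Our screening rule is a form of sequential thresholding (Malloy & Nowak, 2014). The construction places this mechanism inside an ordinary $\ell_q$ ball and controls the risk over the whole ball. All constants in this section are absolute. Positivity of $R_{\rm seq}(k)$ follows from Lemma 4.1.

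**Parameters** For an integer $r\ge1$, keep $h=r^{-1/q}$ and $\rho=\rho_r$, and put

$$d=\lceil3L/h^2\rceil,\qquad m=rd,\qquad U=\lceil C_1m/h^2\rceil,$$

where $C_1\ge32$ is a sufficiently large constant. Then $\rho\le r\le d$, $md\le16L^2r^{1+4/q}$ and $LU\lesssim md$. For a sufficiently small constant $c_1$, the choice

$$r=\big\lfloor(c_1p/L^2)^{q/(4+q)}\big\rfloor$$

ensures $2md\le p$ and $U\le p$ whenever $r\ge1$.

If this formula gives $r=0$, then $p/L^2$ is bounded. In that case take $\mathbf X=\mathrm{Id}$ and the $\ell_q$ ball of radius $(Lk)^{-1/2}$. A two-point bound gives $R(Lk)\gtrsim1/(Lk)$, and the zero estimator gives $R_{\rm seq}(k)\le1/(Lk)$. From now on assume $r\ge1$, so that $\rho\gtrsim(p/L^2)^\alpha$.

**The design matrix** By Kashin (1977), some $d$-dimensional subspace $V\subset\mathbb R^{2d}$ satisfies $\|z\|_1\ge c_0\sqrt{2d}\,\|z\|$ for all $z\in V$, with $c_0\in(0,1]$ absolute. Hölder's inequality gives

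$$c_0(2d)^{1/q-1/2}\|z\|\le\|z\|_q\le(2d)^{1/q-1/2}\|z\|\qquad(z\in V). \tag{17}$$

Place copies $V_1,\dots,V_m$ of $V$ on disjoint sets of coordinates, and let $E$ be their sum. Take

$$\Theta=\{\beta:\|\beta\|_q\le R_0\},\qquad R_0=\tfrac{c_0}3(2d)^{1/q-1/2}.$$

Put $N=\lfloor k/(2U)\rfloor\ge k/(4U)$. The matrix has two kinds of rows.

- The *strong* rows form an orthonormal basis of $E^\perp$, multiplied by a large number chosen below.
- The *weak* rows are the vectors $\sqrt{d/N}\,\zeta$. For each block $b$, the vector $\zeta$ ranges over a finite $(h/\sqrt d)$-net of the unit sphere of $V_b$ that contains an orthonormal basis $\zeta_{b1},\dots,\zeta_{bd}$.

Call $N$ repetitions of a weak row a *unit*. One unit reveals $\sqrt d\,\langle\zeta,\beta\rangle$ with standard Gaussian noise. The budget $k$ pays for $U$ units and one measurement of each strong row.

**One-shot risk** Choose $b$ uniformly and let $\beta=\frac{c_0}{3\sqrt d}\sum_i\epsilon_i\zeta_{bi}$ with independent uniform signs. By (17), $\beta\in\Theta$. Condition on the $Lk$ selected rows, and let $\widetilde M$ be their information matrix. Strong rows are orthogonal to $E$, so

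$$\frac1{md}\sum_{b,i}\frac{\zeta_{bi}^\top\widetilde M\zeta_{bi}}d\le\frac{Lk}{mdN}\le\frac{4LU}{md}\lesssim1.$$

For at least half of the pairs $(b,i)$, flipping $\epsilon_i$ therefore moves the mean of the response vector by a bounded distance. Given $b$, each such coordinate contributes at least a constant multiple of $1/d$ to the Bayes risk. Summing over $i$ and averaging over $b$ gives $R(Lk)\gtrsim1$.

**A sequential algorithm** The algorithm has three stages, and its final output is projected onto $\Theta$.

*Stage 0.* Measure the strong rows, and let $\beta^0\in\Theta$ be a constrained least squares fit. Put $\gamma=\beta-\beta^0$. Write $\gamma_\perp$ and $\gamma_b$ for its projections onto $E^\perp$ and $V_b$, and put $a_b=\|\gamma_b\|$.

The norm $\|\gamma_\perp\|$ is at most twice the norm of the noise, divided by the length of the strong rows. Choose that length so large that the event

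$$\|\gamma_\perp\|_q\le R_0,\qquad\|\gamma_\perp\|^2\le1/\rho$$

fails with probability at most $1/(4\rho R_0^2)$, uniformly over $\Theta$. Its failure contributes at most $1/\rho$ to the risk. Condition on an outcome in this event. Then $\|\gamma-\gamma_\perp\|_q\le3R_0$, and (17) gives

$$\sum_ba_b^q\le1,\qquad\|\gamma\|^2\le2.$$

Since $\beta^0$ is known, later responses can be treated as measurements of $\gamma$.

*Stage 1.* Independently for each block, draw a uniform unit vector in $V_b$ and round it to a nearest net point $\zeta_b$. Put $z_b=\sqrt d\,\langle\zeta_b,\gamma\rangle$. In round $i=1,\dots,\lceil\log m\rceil$, estimate $z_b$ by averaging $\lceil4i/h^2\rceil$ fresh units. Discard the block as soon as an average has absolute value at most $2h$. Retain it if it survives every round.

*Stage 2.* If Stage 1 would exceed $U/2$ units, or if it retains more than $8r$ blocks, abort and output $\beta^0$. Otherwise, spend $\lceil h^{-2}\rceil$ units on each basis vector of each retained block, and add the resulting estimates of $\gamma_b$ to $\beta^0$. This costs at most $16m/h^2\le U/2$ units. The total variance is at most $8rh^2=8/\rho$.

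**The probability of aborting** We analyze Stage 1 without its cap. Let $z_b^\circ$ be the value of $z_b$ before rounding. Then $\mathbb E(z_b^\circ)^2=a_b^2$ and $|z_b-z_b^\circ|\le ha_b$. Hence $\mathbb Ez_b^2\le4a_b^2$, and

$$\sum_b\mathbb P(|z_b|>h)\le\sum_b(2a_b/h)^q\le4r.$$

By independence and Chebyshev's inequality, at most $8r$ blocks have $|z_b|>h$, except with probability $O(1/r)$. Those blocks cost $O(rh^{-2}\log^2m)=O(m/h^2)$ units, because $m=rd\le d^2$.

A block with $|z_b|\le h$ survives round $i$ with probability at most $e^{-2i}$. It is thus retained with probability at most $m^{-2}$, and its cost has second moment $O(h^{-4})$. Except with probability $O(1/m)$, all such blocks are discarded at a total cost of $O(m/h^2)$ units.

For large enough $C_1$, the algorithm therefore aborts with probability $O(1/r)$. This contributes $O(1/\rho)$ to the risk.

**The discarded blocks** If $|z_b^\circ|>4h$, then $|z_b|\ge|z_b^\circ|-h$. A union bound over the rounds shows that the block is then discarded with conditional probability at most

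$$2\exp\big\{-2(|z_b^\circ|/h-3)^2\big\}.$$

Since $d\ge3$, the density of $z_b^\circ$ is at most $1/a_b$ when $a_b>0$. Integrating against this density, and using $0<2-q\le1$, gives

$$\mathbb P(b\text{ is discarded})\lesssim\min\{1,h/a_b\}\le(h/a_b)^{2-q}.$$

The expected total squared norm of the discarded blocks is therefore at most a constant times

$$h^{2-q}\sum_ba_b^q\le1/\rho.$$

Adding the contributions gives $R_{\rm seq}(k)\lesssim1/\rho$. Since $R(Lk)\gtrsim1$ and $\rho\gtrsim(p/L^2)^\alpha$, Theorem 3.2(ii) follows. $\square$

The matrix constructed here is large and has rows of very different lengths, so part (ii) is a worst-case statement. We do not know whether the logarithmic factor in part (i) can be removed, or whether its design can be computed in polynomial time.
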